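# Stopping Policy Iteration in Stochastic Linear Quadratic Control: Sharp Error Bounds from Two Value Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the optimal value matrix $P^*$ can lie below two consecutive value matrices $P\ge P'$ of policy iteration. The setting is an infinite horizon stochastic linear quadratic problem with state- and control-dependent noise, a positive definite cost, a stabilizing initial gain and exact policy evaluation. Write the distinct eigenvalues of $P^{-1}P'$ as $\cos^2\theta_k$, and let $\theta_1$ be the largest angle and $\Theta$ the sum of the angles. If $\Theta<\pi/4$, then
$$0\le P'-P^*\le \tan^2\theta_1\,\tan^2(2\Theta-\theta_1)\,P'.$$
For every such pair, the constant is the best possible over the problems that produce the pair. If $\Theta\ge\pi/4$, the pair guarantees no approximation ratio. For $\Theta<\pi/4$, the infimum of the possible optimal costs is also found at every initial state. These results give a stopping rule that uses no system coefficient and is optimal among tests based on the two matrices alone.

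## I. Introduction

Policy iteration alternates between evaluating a feedback law and improving it. In reinforcement learning (RL), the evaluation is carried out on trajectories, so the iteration can run without a complete model. The learner must then also decide when to stop without a complete model.

Li *et al.* [1] proposed such a method for the stochastic linear quadratic (SLQ) problem. Their algorithm never uses the drift matrix $A$, and it stops when two consecutive value matrices are close in norm. This paper asks what those two matrices prove about the optimal cost.

### A. Related Work

Policy iteration for deterministic LQ problems goes back to Kleinman [2] and Hewer [3]. Damm and Hinrichsen [4] analyzed it as Newton's method for stochastic Riccati equations. Vrabie *et al.* [5] removed $A$ from the deterministic iteration, and [1] did so for Itô systems with state and control in the diffusion term.

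Convergence rates were obtained by Fazel *et al.* [6], by Krauth *et al.* [7] and, under multiplicative noise, by Gravell *et al.* [8]. Explicit constants for inexact iteration appear in [9]. These estimates depend on the coefficients or on the optimal closed loop.

A posteriori estimates are closer to our question. Gragg and Tapia [10] found optimal Newton–Kantorovich bounds, which require a Lipschitz constant. The Riccati residual bounds of Kenney *et al.* [11] and Sun [12] involve an inverse Lyapunov operator. Relaxed dynamic programming [13] compares the Bellman residual with the running cost, and Granzotto *et al.* [14] study stopping criteria for value iteration. To our knowledge, no earlier bound for this iteration uses only the two value matrices. The nearest analogue is the Newton decrement of self-concordant optimization [15].

Three existing ideas shaped our proofs. The first is the error bound for balanced truncation by twice a sum of distinct singular values (see Glover [16]). Benner *et al.* [17] prove it for Itô systems with state-dependent noise, and it suggested the sum of angles. The second is the balanced parametrization of Ober [18], on which our examples are modeled. The third is the alternation argument of Chebyshev and Markov [19].

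### B. Motivation

A small step may mean that the iteration has converged, or that it has temporarily slowed down. The experiments in [1] confirm convergence by substituting the result into the Riccati equation. That check requires $A$, so it is unavailable to the intended user.

Some quantities in the known estimates, such as the stability margin, can be arbitrarily poor. It is therefore not evident that any coefficient-free guarantee exists. If one does, it applies to every implementation that produces the same value matrices, including fully model-free ones.

### C. Contribution

We assume a positive definite cost, a stabilizing initial gain and exact evaluation, as in the convergence theory of [1].

(i) A pair of consecutive value matrices certifies a finite approximation ratio if and only if $\Theta<\pi/4$. In that case we give the best error constants in closed form, relative both to the current value and to the last step (Theorem 2.2).

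(ii) For $\Theta<\pi/4$, a min–max formula gives the infimum of the possible optimal costs at each initial state. Noise-free problems already approach it (Theorem 2.1).

(iii) The resulting stopping rule accepts every pair that any valid test on the two matrices accepts. For small tolerances, it costs at most one evaluation more than knowing $P^*$. The norm test alone gives no error bound in dimension two or higher (Theorem 3.1).

Optimality here refers to the information in the two matrices. A test that also uses known coefficients or earlier iterates may do better on a particular problem. Sampling errors are not treated.

Section II proves the bounds. Section III gives the stopping rule and examples.

*Notation.* Symmetric matrices are compared in the semidefinite order, and their norm is the spectral norm. The imaginary unit is $\mathrm i$. The process $W$ is a scalar Brownian motion with filtration $\mathbb F$. The Hilbert space $L^2_{\mathbb F}$ consists of progressively measurable processes with $\|y\|^2=\mathbb E\int_0^\infty|y(s)|^2ds<\infty$.

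## II. Sharp Error Bounds for Stochastic LQ Policy Iteration

Consider the system
$$dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad X(0)=x\in\mathbb R^n. \tag{1}$$
A control $u\in L^2_{\mathbb F}$ is *admissible* if $\mathbb E|X(s)|^2\to0$. A matrix $K$ is a *stabilizer* if $u=KX$ is admissible for every $x$.

**Problem (SLQ).** Minimize over admissible controls
$$J(x;u)=\mathbb E\int_0^\infty\big(X^\top QX+2u^\top SX+u^\top Ru\big)ds .$$

**Assumption 2.1.** A stabilizer $K^{(0)}$ is given.

**Assumption 2.2.** $R>0$ and $Q-S^\top R^{-1}S>0$.

Given $K=K^{(i)}$, exact policy evaluation returns the solution $P=P^{(i+1)}$ of
$$(A+BK)^\top P+P(A+BK)+(C+DK)^\top P(C+DK)+Q+S^\top K+K^\top S+K^\top RK=0. \tag{2}$$
Policy improvement then sets
$$K^{(i+1)}=-(R+D^\top P^{(i+1)}D)^{-1}(B^\top P^{(i+1)}+D^\top P^{(i+1)}C+S). \tag{3}$$

We use the following known result; see [1, Theorems 2.1 and 2.2 and their proofs] and [4], [20].

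**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, every $K^{(i)}$ is a stabilizer, and $P^{(1)}\ge P^{(2)}\ge\cdots$ converges to a matrix $P^*>0$. The optimal cost is $x^\top P^*x$, and it is attained by $u=K^*X$ for a stabilizer $K^*$.*

If $P^{(i)}=P^{(i+1)}$, both equal $P^*$. We therefore fix matrices $P\ge P'>0$ with $P\ne P'$.

**Definition 2.1.** A problem satisfying Assumptions 2.1 and 2.2, with any number of inputs, is *consistent* with $(P,P')$ if $(P^{(i)},P^{(i+1)})=(P,P')$ for some $i\ge1$. Let $\underline V(x)$ be the infimum of $x^\top P^*x$ over consistent problems. Let $\underline V_0(x)$ be the infimum over those with $C=0$ and $D=0$.

**Definition 2.2.** The *angles* $\pi/2>\theta_1>\dots>\theta_r>0$ are defined by writing the distinct eigenvalues of $P^{-1}P'$ below $1$ as $\cos^2\theta_k$. Put
$$\Theta=\theta_1+\dots+\theta_r,\qquad \theta_0=0,\qquad \tau_k=\tan\theta_k.$$
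Let $\mathcal X_k=\ker(P'-\cos^2\theta_k\,P)$ for $0\le k\le r$.

These spaces are mutually orthogonal for both $P$ and $P'$. Write $x=\sum_kx_k$ with $x_k\in\mathcal X_k$, and put $p_k=x_k^\top P'x_k$. Then
$$x^\top P'x=\sum_{k=0}^rp_k,\qquad x^\top(P-P')x=\sum_{k=1}^r\tau_k^2p_k. \tag{4}$$
A change of state coordinates transforms all value matrices by the same congruence, and it preserves the $\theta_k$ and $p_k$.

For $a\in\mathbb R^r$ and $\omega>0$, define $\bar a=\sum_ka_k$ and
$$\psi_a(\omega)=\sum_{k=1}^r\frac{(1-\omega^2)a_k}{\omega^2+\tau_k^2},\qquad E_a(\omega)=\omega^2\big(\psi_a(\omega)^2-\bar a^2\big),\qquad \kappa_k(\omega)=\frac{(1+\tau_k^2)^2\omega^2}{\omega^2+\tau_k^2}.$$
Note that $\kappa_0=1$. The next lemma eliminates all the coefficients of the problem.

**Lemma 2.2.** *For every consistent problem and every $x$, there is $a\in\mathbb R^r$ such that*
$$x^\top P^*x\ \ge\ E_a(\omega)+\sum_{k=0}^rp_k\kappa_k(\omega)\qquad\text{for all }\omega>0. \tag{5}$$

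*Proof.* Choose coordinates with $P=I$, and put $\Delta=I-P'$ and $K=K^{(i)}$. For symmetric $\Phi$ and state–control pairs $z=(\xi,u)$ and $\tilde z=(\tilde\xi,\tilde u)$, let
$$\mathcal G_\Phi(z,\tilde z)=(A\xi+Bu)^\top\Phi\tilde\xi+\xi^\top\Phi(A\tilde\xi+B\tilde u)+(C\xi+Du)^\top\Phi(C\tilde\xi+D\tilde u).$$
Let $\ell(z,\tilde z)$ be the symmetric bilinear form of the running cost. It is positive definite.

Put $H=R+D^\top D$ and $Y=H^{1/2}(K^{(i-1)}-K)$. By (3), the form $(\mathcal G_I+\ell)(z,z)$ is minimized over $u$ at $u=K\xi$. By (2), it vanishes at $u=K^{(i-1)}\xi$. Hence
$$(\mathcal G_I+\ell)(z,z)=|H^{1/2}(u-K\xi)|^2-|Y\xi|^2 .$$
Let $\tilde z=(\tilde\xi,K\tilde\xi)$. Polarization, together with (2) for $P'$, gives
$$\mathcal G_I(z,\tilde z)=-\ell(z,\tilde z)-\langle Y\xi,Y\tilde\xi\rangle,\qquad \mathcal G_\Delta(\tilde z,\tilde z)=-|Y\tilde\xi|^2. \tag{6}$$
If $\Delta\tilde\xi=0$, then $\mathcal G_\Delta(\tilde z,\tilde z)\ge0$. Thus $Y$ vanishes on $\mathcal X_0$.

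For $\omega\neq1$, set $t=\omega^2/(1-\omega^2)$ and $M=\Delta+tI$. Either $t>0$ or $t<-1$. Since $0\le\Delta<I$, we have $tM^{-1}>0$ in both cases. Take $\tilde\xi=M^{-1}\xi$. The drift terms cancel in the following combination, leaving
$$\mathcal G_{M^{-1}}(z,z)-2\mathcal G_I(z,\tilde z)+\mathcal G_M(\tilde z,\tilde z)=e^\top M^{-1}e, \tag{7}$$
where $e=C\xi+Du-M(C+DK)\tilde\xi$. Multiply by $t$, and use (6) and $\omega^2=t/(1+t)$:
$$\begin{aligned}t\,\mathcal G_{M^{-1}}(z,z)&\ge t^2\ell(\tilde z,\tilde z)-2t\ell(z,\tilde z)+t(1+t)|Y\tilde\xi|^2-2t\langle Y\xi,Y\tilde\xi\rangle\\&\ge-\ell(z,z)+\omega^2\Big(\big|Y\big((1+t)M^{-1}-I\big)\xi\big|^2-|Y\xi|^2\Big).\end{aligned}\tag{8}$$

On $\mathcal X_k$, the matrix $\Delta$ acts as $\sin^2\theta_k$. Hence $(1+t)M^{-1}-I$ acts there as $(1-\omega^2)/(\omega^2+\tau_k^2)$, and $t\,x^\top M^{-1}x=\sum_kp_k\kappa_k(\omega)$.

Now integrate (8) along the optimal pair $z=(X,K^*X)$. Itô's formula and mean-square stability give $\mathbb E\int_0^\infty\mathcal G_\Phi(z,z)ds=-x^\top\Phi x$. Let $y_k=YX_k$, where $X_k$ is the component of $X$ in $\mathcal X_k$, and let $y=\sum_{k\ge1}y_k=YX$. We obtain
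$$x^\top P^*x\ge\omega^2\Big(\Big\|\sum_{k=1}^r\frac{1-\omega^2}{\omega^2+\tau_k^2}\,y_k\Big\|^2-\|y\|^2\Big)+\sum_{k=0}^rp_k\kappa_k(\omega).$$
Take $a_k=\langle y_k,y\rangle/\|y\|$, or $a=0$ if $y=0$. Then $\bar a=\|y\|$, and the Cauchy–Schwarz inequality gives (5). The case $\omega=1$ follows by continuity. ∎

In the opposite direction, suitable rational functions produce consistent problems with a low optimal cost.

**Lemma 2.3.** *Consistent noise-free problems exist for every pair. Moreover, fix $x$ and a nonempty set $\mathcal I\subset\{1,\dots,r\}$. Let*
$$f(z)=N(z)\Big/\prod_{k\in\mathcal I}(z+\tau_k),$$
*where $N$ is a real polynomial of degree at most $|\mathcal I|+1$ with $N(-\tau_k)\neq0$ for $k\in\mathcal I$. Suppose that $f(\mathrm i)$ is real and that, for some constants $c$ and $\rho$,*
$$|f(\mathrm i\omega)|^2=c+\rho\,\omega^2-\sum_{k\in\mathcal I}p_k\kappa_k(\omega)\qquad(\omega>0). \tag{9}$$
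*Then $\underline V_0(x)\le c+\sum_{k\notin\mathcal I}p_k$, where the sum includes $k=0$.*

*Proof.* Choose a $P'$-orthonormal eigenbasis of $P^{-1}P'$ that contains vectors $e_k\in\mathcal X_k$ with $x_k=\sqrt{p_k}\,e_k$ for $k\in\mathcal I$. On their span, $P'=I$ and $P=I+T^2$, where $T=\operatorname{diag}(\tau_k)_{k\in\mathcal I}$.

Take $\delta>0$ and a vector $h$ with nonzero entries. Define $F_\delta$ by
$$(F_\delta)_{kk}=-\tfrac12(1+\delta)h_k^2,\qquad (F_\delta)_{kl}=h_kh_l\,\frac{\tau_l^2-(1+\delta)\tau_k\tau_l}{\tau_k^2-\tau_l^2}\quad(k\ne l).$$
With $d=\sqrt{1+\delta}\,Th$, consider the noise-free single-input problem
$$B=P^{-1}h,\quad A=F_\delta+Bh^\top,\quad Q=\delta\operatorname{diag}(h_k^2),\quad S=0,\quad R=1,\quad K^{(0)}=(d-h)^\top. \tag{10}$$
Entry by entry, one checks that
$$F_\delta^\top+F_\delta=-hh^\top-Q,\qquad F_\delta^\top T^2+T^2F_\delta=-dd^\top.$$
Since $A+BK^{(0)}=F_\delta+Bd^\top$, it follows that
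$$(A+BK^{(0)})^\top P+P(A+BK^{(0)})=-Q-(d-h)(d-h)^\top .$$
So $K^{(0)}$ is a stabilizer and $P^{(1)}=P$. Next, $K^{(1)}=-h^\top$ has closed-loop matrix $F_\delta$, so $P^{(2)}=I$.

For each remaining basis vector, use the scalar version of (10), which is also valid for a zero angle. The direct sum of these problems is consistent with $(P,P')$. The remaining coordinates contribute at most $\sum_{k\notin\mathcal I}p_k$ to its optimal cost.

It remains to choose $h$. Since $v=f(\mathrm i)$ is real, partial fractions give
$$g(z):=\frac{f(z)}{1+z^2}=\frac{v}{1+z^2}-\sum_{l\in\mathcal I}\frac{\tau_l\xi_l}{z+\tau_l}$$
with real $\xi_l\ne0$. Regard (9) as an identity for the rational function $f(z)f(-z)$. Its value at $0$ and its residues at $-\tau_k$ give
$$c=g(0)^2,\qquad p_k=-2\xi_k\,g(\tau_k). \tag{11}$$

From here on, only the partial fraction form of $g$ and (11) are used. The Cauchy matrix $\Gamma=[1/(\tau_k+\tau_l)]$ is positive definite. Hence an arbitrarily small change of $\xi$ can move every $g(\tau_k)$ in the direction of $-\xi_k$, making all the $p_k$ in (11) positive. Also, $\underline V_0$ is continuous, because $0<P^*\le P'$ for all consistent problems. We may therefore assume that $p_k>0$ for $k\in\mathcal I$.

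Set $h_k=\xi_k/\sqrt{p_k}$ and $\hat x=(\sqrt{p_k})_{k\in\mathcal I}$. At $\delta=0$,
$$F_0=-\operatorname{diag}(h)\,\Gamma\operatorname{diag}(h)\,T .$$
This is the negative of a product of two positive definite matrices, so it is Hurwitz. By (11),
$$(F_0\hat x+Bv)_k=h_kg(\tau_k)=-\hat x_k/2 .$$
Thus, at $\delta=0$, the control $u=-h^\top X+ve^{-s/2}$ from $X(0)=\hat x$ gives $X=e^{-s/2}\hat x$ and $u=g(0)e^{-s/2}$. Its cost is $c$.

For $\delta>0$ the same control law is admissible. Its cost tends to $c$ as $\delta\downarrow0$, because $F_\delta\to F_0$ and $F_0$ is Hurwitz. This proves the bound. ∎

We record some facts used in both theorems. Take $\mathcal I=\{1,\dots,r\}$ and a real polynomial $N(z)=y\prod_{j=0}^r(z-\sigma_j)$ with $y>0$ and $\operatorname{Re}\sigma_j>0$. Then
$$f(\mathrm i\omega)=\frac{\mathrm iZ(\omega)}{\Pi(\omega)},\quad Z(\omega)=y\prod_{j=0}^r(\omega+\mathrm i\sigma_j)\prod_{k=1}^r(\omega+\mathrm i\tau_k),\quad \Pi(\omega)=\prod_{k=1}^r(\omega^2+\tau_k^2). \tag{12}$$
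For real $\omega$, $\operatorname{Re}Z$ is an odd polynomial with leading term $y\omega^{2r+1}$.

Define the *phase* $\varphi(\omega)$ as the sum of the arguments, taken in $(0,\pi)$, of the $2r+1$ linear factors of $Z$. On $[0,\infty)$ it decreases strictly from $(r+\frac12)\pi$ to $0$. Define the *nodes* $\omega_1>\dots>\omega_r>0$ by $\varphi(\omega_j)=j\pi$, so that
$$Z(\omega_j)=(-1)^j|Z(\omega_j)|.$$
If $\varphi(1)\le\pi/2$, all nodes lie below $1$. If $\varphi(1)=\pi/2$, then $f(\mathrm i)$ is real.

**Theorem 2.1.** *If $\Theta<\pi/4$, then for every $x\in\mathbb R^n$,*
$$\underline V(x)=\underline V_0(x)=\inf_{a\in\mathbb R^r}\ \sup_{\omega>0}\Big\{E_a(\omega)+\sum_{k=0}^rp_k\kappa_k(\omega)\Big\}. \tag{13}$$

*Proof.* By Lemma 2.2, the right side is at most $\underline V(x)$, which is at most $\underline V_0(x)$. Now fix $a$, and take any $c$ such that $c+p_0$ exceeds the supremum in (13). It suffices to prove that $\underline V_0(x)\le c+p_0$.

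If $\bar a=0$, the value at $\omega=1$ gives $c+p_0>x^\top Px\ge\underline V_0(x)$. Otherwise, replacing $a$ by $-a$ if needed, assume $\bar a>0$. For $y\ge\bar a$ and all real $\omega$,
$$\Phi_y(\omega):=c+y^2\omega^2-\sum_{k=1}^rp_k\kappa_k(\omega)>\omega^2\psi_a(\omega)^2 . \tag{14}$$
So $\Phi_y\Pi$ is a positive even polynomial. It factors as $y^2\prod_{j=0}^r(\omega^2+\sigma_j^2)$, where the $\sigma_j$ have positive real parts and are closed under conjugation. This defines $f_y$, $Z_y$ and $\varphi_y$ as in (12), with $|f_y(\mathrm i\omega)|^2=\Phi_y(\omega)$.

We claim that $\varphi_{\bar a}(1)\ge\pi/2$. Suppose not, and consider the odd polynomial
$$U(\omega)=\operatorname{Re}Z_{\bar a}(\omega)+\omega\,\psi_a(\omega)\Pi(\omega).$$
The leading terms cancel, so $U$ has degree at most $2r-1$. Since $\psi_a(1)=0$, we have $U(1)>0$. By (14), $(-1)^jU(\omega_j)>0$ at the $r$ nodes, which lie below $1$. Hence the nonzero odd polynomial $U$ has $r$ positive zeros, contradicting its degree.

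The phase $\varphi_y(1)$ is continuous in $y$. As $y\to\infty$, the $\sigma_j$ tend to $0,\tau_1,\dots,\tau_r$, so $\varphi_y(1)\to2\Theta<\pi/2$. Therefore $\varphi_y(1)=\pi/2$ for some $y\ge\bar a$. Lemma 2.3, applied to $f_y$, completes the proof. ∎

We now obtain the best uniform constants and show that the threshold is exact.

**Theorem 2.2.** *Let $P\ge P'>0$ with $P\neq P'$.*

*(i) If $\Theta<\pi/4$, every consistent problem satisfies*
$$0\le P'-P^*\le\tan^2\theta_1\,\tan^2(2\Theta-\theta_1)\;P', \tag{15}$$
$$0\le P'-P^*\le\tan^2(2\Theta-\theta_r)\;(P-P'). \tag{16}$$
*Moreover, for $1\le k\le r$ and $x\in\mathcal X_k$,*
$$\underline V(x)=\big(1-\tan^2\theta_k\,\tan^2(2\Theta-\theta_k)\big)\,x^\top P'x. \tag{17}$$
*Hence neither constant can be lowered for any such pair.*

*(ii) If $\Theta\ge\pi/4$, let $\mathcal I$ be a set of indices, minimal under inclusion, with $\sum_{j\in\mathcal I}\theta_j\ge\pi/4$. Then $\underline V(x)=\underline V_0(x)=0$ for all $k\in\mathcal I$ and $x\in\mathcal X_k$.*

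*Proof.* **Step 1: test functions.** In case (i), take $\mathcal I=\{1,\dots,r\}$. Fix $k\in\mathcal I$, and write
$$\theta=\theta_k,\qquad \tau=\tau_k,\qquad \gamma=2\sum_{j\in\mathcal I}\theta_j-\theta.$$
In case (i), $\theta\le\gamma<\pi/2-\theta$. In case (ii), minimality gives $\pi/2-\theta\le\gamma<\pi/2+\theta$. For $0<b<1$, put
$$f_b(z)=\frac{z^2-(1-b)z\cot\gamma+b}{z+\tau}\prod_{j\in\mathcal I,\ j\ne k}\frac{z-\tau_j}{z+\tau_j}.$$
Using $\mathrm i\pm\tau_j=\mathrm ie^{\mp\mathrm i\theta_j}/\cos\theta_j$, we find $f_b(\mathrm i)=-(1-b)\cos\theta/\sin\gamma$, which is real. Expanding the modulus gives
$$|f_b(\mathrm i\omega)|^2=c(b)+\omega^2-p(b)\kappa_k(\omega), \tag{18}$$
where
$$c(b)=\frac{b^2}{\tau^2},\qquad p(b)=\frac{(\tau+b/\tau)^2-(1-b)^2\cot^2\gamma}{(1+\tau^2)^2}.$$
Suppose that $p(b)>0$ and that the quadratic factor of $f_b$ vanishes at none of the points $-\tau_j$. Lemma 2.3 and homogeneity then give
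$$\underline V_0(x)\le\frac{c(b)}{p(b)}\,x^\top P'x\qquad(x\in\mathcal X_k). \tag{19}$$

In case (ii), $|\cot\gamma|\le\tau$, so $p(b)\ge2b/(1+\tau^2)^2$. The value of the quadratic factor at $-\tau_j$ is affine in $b$ and nonzero at $b=1$, so it is nonzero for all small $b>0$. Letting $b\downarrow0$ in (19) proves (ii).

From now on we are in case (i), where all zeros of $f_b$ have positive real parts. The ratio $p(b)/c(b)$ is a concave quadratic function of $1/b$. It is maximal at
$$b_*=\cos^2\gamma-\tau^2\sin^2\gamma\in(0,1),\qquad\text{where}\qquad\frac{c(b_*)}{p(b_*)}=1-\tau^2\tan^2\gamma. \tag{20}$$
By (19), the left side of (17) is at most the right side.

**Step 2: an average that removes $E_a$.** Let $Z_b$ correspond to $f_b$ as in (12):
$$Z_b(\omega)=\big(\omega^2-b+\mathrm i(1-b)\omega\cot\gamma\big)(\omega+\mathrm i\tau)\prod_{j\ne k}(\omega+\mathrm i\tau_j)^2 .$$
Its phase at $1$ is $(\pi/2-\gamma)+\gamma=\pi/2$.

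For $a\in\mathbb R^r$, write $\psi_a\Pi=(1-\omega^2)q_a(\omega^2)$. The map $a\mapsto q_a$ is a linear bijection onto the polynomials of degree at most $r-1$, and the coefficient of degree $r-1$ is $\bar a$. Since $\operatorname{Re}Z_b$ is odd, monic and zero at $1$, there is a vector $a(b)$, with entries summing to $1$, such that $\operatorname{Re}Z_b=-\omega\psi_{a(b)}\Pi$. By (18),
$$E_{a(b)}(\omega)\le c(b)-p(b)\kappa_k(\omega), \tag{21}$$
with equality at the nodes of $Z_b$.

Let $a_*=a(b_*)$, and let $\omega_1,\dots,\omega_r$ be the nodes of $Z_{b_*}$. Lagrange interpolation of $q_a$ gives
$$\bar a=\sum_{j=1}^r\mu_j\frac{\psi_a(\omega_j)}{\psi_{a_*}(\omega_j)},\qquad \mu_j=\frac{q_{a_*}(\omega_j^2)}{\prod_{l\ne j}(\omega_j^2-\omega_l^2)}.$$
The numerator and denominator of $\mu_j$ both have sign $(-1)^{j-1}$, so $\mu_j>0$. Taking $a=a_*$ shows that $\sum_j\mu_j=1$. Jensen's inequality now gives
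$$\bar a^2\le\sum_j\mu_j\,\psi_a(\omega_j)^2/\psi_{a_*}(\omega_j)^2.$$
Let $\nu$ be the probability vector with $\nu_j$ proportional to $\mu_j/(\omega_j\psi_{a_*}(\omega_j))^2$, and put $\alpha_l=\sum_j\nu_j\kappa_l(\omega_j)$. The last inequality becomes
$$\sum_j\nu_jE_a(\omega_j)\ \ge\ \bar a^2\sum_j\nu_jE_{a_*}(\omega_j)=\bar a^2\big(c(b_*)-\alpha_kp(b_*)\big). \tag{22}$$

Apply (22) to $a(b)$ and use (21). This shows that $c(b)-\alpha_kp(b)$ is minimal at $b_*$, so $c'(b_*)=\alpha_kp'(b_*)$. The ratio $p/c$ is also stationary at $b_*$, and $c'(b_*)\neq0$. Therefore
$$\alpha_k=c(b_*)/p(b_*)=1-\tau^2\tan^2\gamma,$$
and the right side of (22) is zero. Averaging (5) over the nodes now gives
$$x^\top P^*x\ge\sum_{l=0}^r\alpha_lp_l \tag{23}$$
for every $x$ and every consistent problem. Taking $x\in\mathcal X_k$ completes the proof of (17).

**Step 3: proof of (16).** Take $k=r$. For $l\ge1$,
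$$\frac{1-\kappa_l(\omega)}{\tau_l^2}=\frac{(1-\omega^2)^2}{\omega^2+\tau_l^2}-\omega^2,$$
which is nonincreasing in $\tau_l$. Hence
$$\frac{1-\alpha_l}{\tau_l^2}\le\frac{1-\alpha_r}{\tau_r^2}=\tan^2\gamma.$$
Since $\alpha_0=1$, (4) and (23) give (16).

**Step 4: proof of (15).** Take $k=1$ and put $\bar\omega=\sqrt{(1-\tau^2)/2}$. For $\omega\le\bar\omega$, the function $\lambda\mapsto(1+\lambda)^2/(\omega^2+\lambda)$ is nonincreasing on $[0,\tau^2]$. So if all nodes are at most $\bar\omega$, then $\alpha_l\ge\alpha_1$ for all $l$, and (23) gives (15).

It remains to show that the phase of $Z_{b_*}$ satisfies $\varphi(\bar\omega)\le\pi$. By (20), the quadratic factor of $Z_{b_*}$ at $\bar\omega$ equals
$$\tfrac12(1+\tau^2)(-\cos2\gamma+\mathrm i\bar\omega\sin2\gamma).$$
Its argument is $\pi-\chi(\gamma)$, where $\chi(\beta)=\arg(\cos2\beta+\mathrm i\bar\omega\sin2\beta)$. Note that $\chi(\theta)=\arctan(\tau/\bar\omega)$.

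For $\theta\le\beta\le\pi/2-\theta$, we have $\cos^22\beta\le\cos2\theta=\bar\omega^2/(1-\bar\omega^2)$. Consequently,
$$\chi'(\beta)=\frac{2\bar\omega}{\bar\omega^2+(1-\bar\omega^2)\cos^22\beta}\ge\frac1{\bar\omega}.$$
Concavity of $\arctan$ gives $\arctan(\tau_j/\bar\omega)\le\theta_j/\bar\omega$. Since $2\sum_{j\ge2}\theta_j=\gamma-\theta$, we conclude that
$$\varphi(\bar\omega)\le\pi-\chi(\gamma)+\chi(\theta)+\frac{\gamma-\theta}{\bar\omega}\le\pi.$$

Finally, (17) with $k=1$ and $k=r$ shows that the constants in (15) and (16) cannot be lowered. ∎

With several independent Brownian motions, the right side of (7) becomes a sum of terms of the same sign, and the proofs are otherwise unchanged. With $A=-I/2$ and $B=0$, equations (2) and (3) are the discrete-time iteration of [3] for the system $(C,D)$. The upper bounds (15) and (16) therefore hold for that iteration as well.

## III. Online Implementation of the Stopping Rule

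### A. Online Implementation

The rule requires one symmetric generalized eigenvalue computation per iteration and no additional trajectories.

**Algorithm 1** (stopping test with tolerance $0<\varepsilon<1$).

1. After evaluating $K^{(i)}$, $i\ge1$, compute the angles of $(P^{(i)},P^{(i+1)})$.
2. Set $\mathcal E_i=\tan^2\theta_1\tan^2(2\Theta-\theta_1)$ if $\Theta<\pi/4$, and $\mathcal E_i=1$ otherwise. If the two matrices coincide, set $\mathcal E_i=0$.
3. If $\mathcal E_i\le\varepsilon$, return $K^{(i)}$. Otherwise continue with (3).

Counting eigenvalues with multiplicity can only increase $\mathcal E_i$, so the guarantee does not depend on detecting ties. By Lemma 2.1 the angles tend to zero, so the test is eventually passed.

Define the *relative error* of a value matrix $P'$ as the least $\eta$ with $P^*\ge(1-\eta)P'$.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that evaluation is exact.*

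*(i) When Algorithm 1 stops, $P^{(i+1)}$ has relative error at most $\varepsilon$. Any test on $(P^{(i)},P^{(i+1)})$ alone that gives this guarantee for all problems accepts only pairs that Algorithm 1 accepts.*

*(ii) If $\varepsilon\le\sin^2\frac{\pi}{8n}$ and $P^{(i)}$ has relative error at most $\varepsilon$, then $\mathcal E_i\le\varepsilon$.*

*(iii) Let $0<\vartheta<\pi/2$. Over all $n$-dimensional problems and steps with $P^{(i)}-P^{(i+1)}\le\sin^2\vartheta\,P^{(i)}$, the supremum of the relative error of $P^{(i+1)}$ is $\tan^2\vartheta\,\tan^2((2n-1)\vartheta)$ if $\vartheta<\frac{\pi}{4n}$. Otherwise it is $1$.*

*(iv) The test $\|P^{(i)}-P^{(i+1)}\|<\varepsilon$ implies $\|P^{(i+1)}-P^*\|<\varepsilon$ if $n=1$ or $\Theta\le\pi/8$. For each $n\ge2$, this test alone implies no finite bound on $\|P^{(i+1)}-P^*\|$.*

*Proof.* By Theorem 2.2, $\mathcal E_i$ is the supremum of the relative error over consistent problems. This proves (i).

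The hypothesis of (iii) says that every angle is at most $\vartheta$. Thus $2\Theta-\theta_1\le(2n-1)\vartheta$, which gives the upper bound. For the lower bound, let $n$ distinct angles increase to $\min\{\vartheta,\frac\pi{4n}\}$.

In (ii), $P^{(i+1)}\ge P^*\ge(1-\varepsilon)P^{(i)}$. So every angle is at most $\vartheta=\arcsin\sqrt\varepsilon\le\frac{\pi}{8n}$. Since
$$\tan((2n-1)\vartheta)\le\tan(\pi/4-\vartheta)\le\cos\vartheta,$$
we obtain $\mathcal E_i\le\sin^2\vartheta=\varepsilon$.

For (iv), the constant in (16) is at most $1$ if $\Theta\le\pi/8$, or if $n=1$ and $\theta_1<\pi/4$. If $n=1$ and $\theta_1\ge\pi/4$, then $P'-P^*\le P'\le P-P'$.

For $n=2$, take $0<\theta_2<\pi/8$ and $\theta_1=\pi/4-\theta_2$, and set
$$P'=\tfrac\varepsilon2\operatorname{diag}(\cot^2\theta_1,\cot^2\theta_2),\qquad P=P'+\tfrac\varepsilon2I.$$
By Theorem 2.2(ii) with $k=2$, the supremum of $\|P'-P^*\|$ is at least $\frac\varepsilon2\cot^2\theta_2$. This is unbounded as $\theta_2\downarrow0$. For larger $n$, append an identity block to both matrices. ∎

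### B. Numerical Examples

*A scalar problem with noise.* For $n=1$ and $\Theta<\pi/4$, bound (15) reads $P'-P^*\le(P-P')^2/P'$. Take $A=-\frac12$, $B=S=0$, $C=D=Q=R=1$ and $K^{(0)}=-1$. Then
$$P^{(1)}=2,\qquad P^{(2)}=\tfrac{13}8,\qquad P^{(3)}=\tfrac{610}{377},\qquad P^*=\tfrac{1+\sqrt5}2.$$
The certified error of $P^{(3)}$ is about $3.0\times10^{-5}$. The true error is about $3.1\times10^{-6}$.

*A problem at the threshold.* Take $\tau=(\frac12,\frac13)$, so that $\Theta=\pi/4$, and take $h=(1,1)^\top$ in (10). This gives $Q=\delta I$, $R=1$ and
$$A=\begin{bmatrix}0.3&0.4\\0.3&0.4\end{bmatrix}+\delta\begin{bmatrix}-0.5&-1.2\\1.2&-0.5\end{bmatrix},\qquad B=\begin{bmatrix}0.8\\0.9\end{bmatrix}.$$
For every $\delta>0$, the iteration starts with $P^{(1)}=\operatorname{diag}(\frac54,\frac{10}9)$ and $P^{(2)}=I$.

At $\delta=0$, the unit vector $x=(0.8,-0.6)^\top$ satisfies $Ax=0$. From this state, the control $u=-h^\top(X-e^{-\eta s}x)$ has cost $O(\eta)$ as $\eta\downarrow0$. The continuity argument in Lemma 2.3 then gives $x^\top P^*x\to0$ as $\delta\downarrow0$, although $x^\top P^{(2)}x=1$.

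*Two pairs in dimension five.* If the angles are $5^\circ,4^\circ,3^\circ,2^\circ,1^\circ$, the relative error is at most $\tan^25^\circ\tan^225^\circ\approx0.17\%$ for every consistent problem.

If the angles are $11^\circ,10^\circ,9^\circ,8^\circ,7^\circ$, the last step lowered the cost by less than $3.7\%$ at every initial state. These angles sum to $45^\circ$, so the current cost at some state can still exceed the optimal cost by an arbitrarily large factor.
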